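# Least Squares under Strong Stochastic Transitivity Is NP-Hard, Even on Data from the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The benchmark estimator for strongly stochastically transitive (SST) models of pairwise comparisons is the least squares projection of the observed tournament onto the SST class. Shah, Balakrishnan, Guntuboyina and Wainwright proved that its squared Frobenius error on $n$ items is $O(n\log^2 n)$, and suspected that it cannot be computed in polynomial time. We confirm this suspicion under standard assumptions, and show that the difficulty persists on typical data. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm approximates the estimator to within $n^{1-\epsilon}$, in objective value or in squared distance. This holds even when the tournament is drawn from a fixed parametric subclass and the algorithm is given the true matrix of probabilities. Under the randomized exponential time hypothesis, the same is true at accuracy $n/\operatorname{polylog} n$, which is sharp up to logarithmic factors. For arbitrary tournaments, accuracy $n^{2-\epsilon}$ is NP-hard. Finally, under misspecification, least squares attains a polynomial rate for the excess risk, whereas no polynomial-time estimator with values in the SST class does so unless $\mathrm{NP}=\mathrm{RP}$.

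## 1 Introduction

Pairwise comparisons are used to assess players, products and candidates, and a basic task is to estimate the probability with which each item beats each other item. The strongly stochastically transitive (SST) model assumes only that the items can be ranked so that a better item does at least as well against every opponent. Shah, Balakrishnan, Guntuboyina and Wainwright [SBGW17] showed that least squares over this class attains the minimax rate up to logarithmic factors. They left open whether this estimator can be computed in polynomial time, and suspected that it cannot [SBGW17, Section 3.1].

Worst-case hardness would answer only part of this question, as their own results illustrate. Their estimator for the high signal-to-noise subclass solves the minimum feedback arc set problem. That problem is NP-hard on tournaments, but Braverman and Mossel [BM08] solve it exactly, in polynomial time and with high probability, on data from that subclass. One might hope that least squares also becomes tractable when the model is correct. A reduction has little room to work in that case: its input must be an SST matrix, which it already knows, plus independent noise, which it does not control.

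**Our contributions:** Our main result (Theorem 1) shows that least squares is NP-hard on such inputs, under randomized reductions. We construct SST matrices for which the best way to overfit the noise is, with high probability, determined by a prescribed instance of 3-Partition. Hardness holds at every accuracy polynomially finer than the statistical error, and under the randomized exponential time hypothesis it comes within logarithmic factors of that error. Theorem 2 gives the corresponding result for arbitrary tournaments, where the critical accuracy is $n^2$ in place of $n$. Theorem 3 gives a statistical consequence under misspecification. These results do not rule out a different polynomial-time estimator that is minimax optimal in the well-specified model.

**Related work:** Polynomial-time alternatives to least squares have been developed in a series of papers, including [Cha15, MPW20, LM20, PCV24]. The closest lower bound for the SST model is due to Shah, Balakrishnan and Wainwright [SBW19], who show under the planted clique conjecture that efficient estimators cannot adapt well to large sets of tied items. That statement does not cover least squares, which they show to adapt poorly. Carpentier and Verzelen [CV25] discuss low-degree lower bounds for related ranking problems. We know of no earlier NP-hardness result for least squares over the SST class, even on worst-case inputs.

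For feedback arc sets, worst-case hardness [ACN08, Alo06] coexists with efficient exact or near-exact optimization under noisy sorting models [BM08, KSY24]. NP-hardness on random inputs is known in semi-random models in which an adversary modifies the data [FK01]. Xia and Zheng [XZ21] prove smoothed hardness of Kemeny and Slater rankings. There the adversary gives different voters different distributions, and encodes the instance in the cycles of the expected majority graph. In Theorem 1, the expected data matrix is feasible and has zero residual.

Our proof of Theorem 2 uses the hardness of chain completion [Yan81], and follows [ACN08, Alo06] in passing to tournaments by a quasirandom blow-up. In the proof of Theorem 1, the use of auxiliary items to enforce an order resembles a gadget of Drange et al. [DDLS15]. The combinatorial problem that emerges is a case of the unreliable job scheduling problem of Agnetis et al. [ADPS09].

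**Organization:** Section 2 sets up the problem and Section 3 states the results. Section 4 contains the proofs, except for one deterministic lemma that is proved in Appendix A. Section 5 discusses open questions.

## 2 Background and problem formulation

### 2.1 Pairwise comparisons and strong stochastic transitivity

A *comparison matrix* is a matrix $M\in[0,1]^{n\times n}$ with $M_{ij}+M_{ji}=1$ for all $i,j$. A tournament $Y$ is *drawn from* a comparison matrix $M^*$ if the entries $Y_{ij}$, $i<j$, are independent Bernoulli variables with means $M^*_{ij}$. We set $Y_{ji}=1-Y_{ij}$ and $Y_{ii}=1/2$, and write $W=Y-M^*$ for the noise.

The class $\mathbb C_{\rm SST}$ consists of the comparison matrices $M$ that admit a total order $\succ$ with
$$i\succ j\quad\Longrightarrow\quad M_{ik}\ge M_{jk}\ \text{ for all }k.$$

### 2.2 Parametric models

A function $F:\mathbb R\to[0,1]$ is *valid* if it is nondecreasing and $F(t)+F(-t)=1$. The class $\mathbb C_{\rm PAR}(F)$ consists of the matrices $M_{ij}=F(w_i-w_j)$ with $w\in\mathbb R^n$. Such a matrix is SST with respect to any order that sorts the weights.

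### 2.3 Least squares and its approximation

The least squares estimator is
$$\widehat M\in\arg\min_{M\in\mathbb C_{\rm SST}}\|Y-M\|_F^2, \tag{1}$$
and we denote the minimum by $\mathrm{OPT}(Y)$. For every $M^*\in\mathbb C_{\rm SST}$, it is shown in [SBGW17, Section 3.1] that
$$\mathbb P\big[\|\widehat M-M^*\|_F^2\ge c_0\,n\log^2n\big]\le c_1e^{-c_2n} \tag{2}$$
with universal constants.

Call a real matrix $\widetilde M$ a *$\kappa$-approximate solution* if there is some $M\in\mathbb C_{\rm SST}$ with
$$\|Y-M\|_F^2\le \mathrm{OPT}(Y)+\kappa\qquad\text{and}\qquad\|\widetilde M-M\|_F^2\le\kappa .$$
This covers feasible matrices with nearly optimal objective value, as well as arbitrary matrices close to $\widehat M$.

### 2.4 Complexity assumptions

We use the standard fact that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$. The randomized form of the exponential time hypothesis [IP01] asserts that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$.

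We reduce from two problems.

* **3-Partition.** The input consists of positive integers $x_1\le\dots\le x_r$ and $B$, with $r=3N$, $\sum_i x_i=NB$ and $B/4<x_i<B/2$. The question is whether the $x_i$ can be split into $N$ groups, each of sum $B$. This is NP-complete even when the integers are written in unary [GJ79].
* **Maximum chain subgraph.** A set $S\subseteq U\times V$ is a *chain* if the sets $\{v:(u,v)\in S\}$, $u\in U$, are nested. Finding the size of the smallest chain containing a given set is NP-hard [Yan81]. By complementation in $U\times V$, so is finding the size of the largest chain contained in a given set.

## 3 Main results

### 3.1 Hardness on data from the model

One link function suffices for our construction. For each integer $u\ge1$, take all multiples of $8^{-u}$ in the interval $(2^{-u-1},2^{-u}]$. List these *levels* in decreasing order as $1/2=p_0>p_1>p_2>\cdots$, and define the valid function
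$$F_0(-t)=p_{\lfloor t\rfloor},\qquad F_0(t)=1-p_{\lfloor t\rfloor}\qquad(t\ge0).$$

**Theorem 1.** *Suppose that a randomized polynomial-time algorithm has the following property. For every $n$ and every $M^*\in\mathbb C_{\rm PAR}(F_0)$, given $M^*$ and a tournament $Y$ drawn from $M^*$, it returns a $\kappa_n$-approximate solution with probability at least $2/3$.*

*(a) If $\kappa_n=n^{1-\epsilon}$ for some $\epsilon>0$, then $\mathrm{NP}=\mathrm{RP}$.*

*(b) There is a universal constant $c$ such that, if $\kappa_n=n/(\log n)^c$, then the randomized exponential time hypothesis fails.*

*The same conclusions hold if the algorithm instead returns a number within $\kappa_n$ of $\mathrm{OPT}(Y)$.*

The probability is over both $Y$ and the algorithm, so the algorithm may fail on a constant fraction of tournaments. The theorem applies in particular to algorithms that see only $Y$. For a fixed order, problem (1) is a convex quadratic program, so finding the least squares ranking is hard as well.

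The accuracy in part (b) is sharp up to logarithmic factors. Indeed, by (2), the matrix $M^*$ is itself an $O(n\log^2n)$-approximate solution with high probability.

The construction contains $N$ large *bins* of tied items and $r$ stronger items called *probes*. A bin item beats probe $i$ with a small probability nearly proportional to $x_i$. Least squares can order each bin so as to explain some of these chance wins. The fitted probability of beating a given probe has room for only one small increase, which must in effect be spent in a single bin. Probes that use the same bin compete for its ordering, and so the best fit balances the sums of the $x_i$ across bins.

The main obstacle is that the rest of the tournament ordinarily offers much larger gains from overfitting. We suppress these gains with very strong items called *anchors*. Upsets against the anchors are rare enough that fitting their fluctuations gains almost nothing in squared loss. They are nevertheless frequent enough to fix the order of small blocks of items.

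### 3.2 Hardness on arbitrary tournaments

Without a distributional assumption, much coarser approximation is hard, and the reduction is deterministic.

**Theorem 2.** *For every $\epsilon>0$, computing an $n^{2-\epsilon}$-approximate solution for an arbitrary tournament $Y$ is NP-hard.*

The exponent is sharp, since every SST matrix is an $n^2$-approximate solution.

### 3.3 Estimation under misspecification

For an arbitrary comparison matrix $M^*$, define the excess risk of an estimator $\widetilde M$ by
$$\mathcal E(\widetilde M;M^*)=\frac1{n^2}\Big(\mathbb E\|\widetilde M-M^*\|_F^2-\min_{M\in\mathbb C_{\rm SST}}\|M-M^*\|_F^2\Big).$$

**Theorem 3.** *With suprema taken over all comparison matrices:*

*(a) The least squares estimator satisfies $\sup_{M^*}\mathcal E(\widehat M;M^*)\le C(\log n)^3/\sqrt n$ for a universal constant $C$.*

*(b) If a randomized polynomial-time estimator with values in $\mathbb C_{\rm SST}$ satisfies $\sup_{M^*}\mathcal E(\widetilde M;M^*)=O(n^{-\epsilon})$ for some $\epsilon>0$, then $\mathrm{NP}=\mathrm{RP}$.*

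Misspecification is essential in part (b). When $M^*$ is SST, an efficient estimator with values in the class attains the rate $n^{-1/2}$ up to logarithms [SBW19].

## 4 Proofs of main results

The letter $C$ denotes a universal constant that may change between occurrences. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, and $E(S)$ for the sum of the entries of a matrix $E$ over a set $S$ of positions. We make no attempt to optimize exponents.

All three proofs use the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $A$ and $E$ be real matrices of the same shape, with at most $n$ rows and columns, where $n\ge2$. Suppose that $A_{xy}$ is nonincreasing in each of $x$ and $y$, and that $|E(I\times J)|\le\lambda\sqrt{|I||J|}$ for all intervals $I,J$. Then*
$$|\langle E,A\rangle|\le C\lambda(\log n)^2\|A\|_F .$$

One may always take $\lambda=\|E\|_{\rm op}$. We also use the following case of the matrix Bernstein inequality [Tro12, Theorem 1.6]. If $E$ has at most $n$ rows and columns, and its entries are independent, centered, bounded by $1$ in absolute value and of variance at most $v$, then
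$$\mathbb P\big[\|E\|_{\rm op}\ge t\big]\le 2n\exp\Big(-\frac{t^2}{2vn+2t/3}\Big). \tag{3}$$

### 4.1 Proof of Theorem 1

#### 4.1.1 The construction

Fix an instance of 3-Partition. Let $\ell\ge NB$ be a power of two that exceeds a large universal constant. In particular, $r,N,B\le\ell$. Put $H=\ell^{80}$, let $s$ be any integer with
$$H^{50}\le s\le e^{\ell/2}, \tag{4}$$
and set
$$m=Hs,\qquad K=H^2,\qquad \rho=H^{-6},\qquad a=\ell^{-18},\qquad\theta=\frac{2\ell^{-6}}{B}.$$
For $i\in[r]$, define $q_i=a(\lceil\theta x_i/a\rceil+i)$. Since $1/2<2x_i/B\le1-1/B$, we have
$$0\le q_i-\theta x_i\le(r+1)a,\qquad q_i+a\le q_{i+1},\qquad \tfrac12\ell^{-6}<q_i<q_i+a\le\ell^{-6}. \tag{5}$$
Thus $q_i+a$ and $q_i$ are consecutive levels of $F_0$, as are $\rho$ and $\rho-\rho^3$. For a level $p$, let $t(p)$ be its index, so that $p_{t(p)}=p$.

With $d=2K+N$, the items fall into three groups.

* The *crowd* $\mathcal C$ consists of blocks $\mathcal C_1,\dots,\mathcal C_d$, whose items have weight $k/d$ in block $\mathcal C_k$. The first $K$ blocks form the *lower wall* and the last $K$ form the *upper wall*. These blocks have size $s$. The middle blocks are the *bins* $T_\tau=\mathcal C_{K+\tau}$, $\tau\in[N]$, each of size $m$. Let $T=\bigcup_\tau T_\tau$.
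* There are $r$ *probes*, each forming its own block. Probe $i$ has weight $t(q_i)+(K+N)/d$.
* The *anchors* $\mathcal A$ consist of blocks $\mathcal A_1,\dots,\mathcal A_d$ of size $s$. The items of $\mathcal A_h$ have weight $t(\rho)+1+(h-1)/d$.

The number $n$ of items and the number $b$ of blocks satisfy
$$s\le n\le5H^2s,\qquad b\le5H^2,\qquad\log n\le\ell. \tag{6}$$

Let $M^*\in\mathbb C_{\rm PAR}(F_0)$ be given by these weights. It is constant on each product of two blocks, and equals $1/2$ on $\mathcal C\times\mathcal C$ and on $\mathcal A\times\mathcal A$. For $j\in\mathcal C_k$, a probe $i$ and $z\in\mathcal A_h$, we have
$$M^*_{ji}=q_i+a\,\mathbf 1\{k>K+N\},\qquad M^*_{jz}=\rho-\rho^3\,\mathbf 1\{h>k\}. \tag{7}$$
The weight of any anchor exceeds that of probe $i$ by more than $t(\rho)-t(q_i)$. Moreover, $t(q_i)\le1/a\le1/(8\rho^2)=t(\rho)-t(2\rho)$. Hence every non-anchor beats every anchor with probability at most $2\rho$.

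The entries of $M^*$ are dyadic rationals with $O(\log n)$ bits. We can compute $M^*$, and draw $Y$ from it exactly, in time polynomial in $n$.

#### 4.1.2 Reduction from 3-Partition

For an ordered list $\sigma=(i_1,\dots,i_k)$ of distinct probes, possibly empty, and an item $j\in T$, define
$$\varphi_\sigma(j)=\max_{0\le h\le k}\ \sum_{g=1}^hW_{ji_g}.$$
The mean $f(\sigma)=\mathbb E\varphi_\sigma(j)$ does not depend on $j\in T$. A *schedule* is a tuple $(\sigma_1,\dots,\sigma_N)$ of lists in which every probe appears exactly once. With $Q=\sum_iq_i$, put
$$\Phi=\max_{\text{schedules}}\ \sum_{\tau=1}^Nf(\sigma_\tau),\qquad \Phi_0=Q-\frac12\sum_iq_i^2-\frac{Q^2}{2N}.$$

**Lemma 2.** *If the instance has a solution, then $\Phi\ge\Phi_0-\ell^{-15}$. Otherwise, $\Phi\le\Phi_0-\ell^{-14}$. In both cases, $\ell^{-6}\le\Phi\le1$.*

For a matrix $M$, write $\Delta=M-M^*$ and define
$$G(M)=\|Y-M^*\|_F^2-\|Y-M\|_F^2=2\langle W,\Delta\rangle-\|\Delta\|_F^2,$$
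$$L(M)=\sum_{j\in T}\sum_{i=1}^rW_{ji}\Delta_{ji},$$
where $i$ ranges over the probes. Least squares maximizes $G$ over $\mathbb C_{\rm SST}$; call the maximum $G_{\max}$. The main step is to show that every near-maximizer reveals $\Phi$.

**Proposition 1.** *With probability at least $0.99$, every $M\in\mathbb C_{\rm SST}$ with $G(M)\ge G_{\max}-s$ satisfies*
$$\Big|\frac{L(M)}{am}-\Phi\Big|\le C\ell^{-16}\qquad\text{and}\qquad\Big|\frac{G(M)}{4am}-\Phi\Big|\le C\ell^{-16}.$$

We first deduce the theorem from these two statements. Let $\widetilde M$ be an $s$-approximate solution, with associated matrix $M\in\mathbb C_{\rm SST}$. By Cauchy–Schwarz,
$$|L(\widetilde M)-L(M)|\le\sqrt{rNm\cdot s}\le am\,\ell^{-21}.$$
Accept the instance if and only if $L(\widetilde M)/(am)\ge\Phi_0-\ell^{-14}/2$. On the event of Proposition 1, this decision is correct by Lemma 2. An estimate of $\mathrm{OPT}(Y)$ to within $s$ gives $G_{\max}$ to within $s$, and decides the instance in the same way. Therefore, whenever $\kappa_n\le s$, we decide 3-Partition in time polynomial in $n$, with success probability at least $2/3-0.01$.

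For part (a), assume $\epsilon\le1$ and take $s=H^{\lceil50/\epsilon\rceil}$. Choose $\ell$ to be the smallest admissible power of two for which (4) holds. Then $n$ is polynomial in $NB$. Since $n^\epsilon\ge H^{50}\ge5H^2$, the bound (6) gives $n^{1-\epsilon}\le s$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

For part (b), a 3-SAT formula on $v$ variables reduces in polynomial time to an instance with $NB\le v^\beta$, where $\beta\ge1$ is universal. Take $\ell\in[v^\beta,2v^\beta]$ and $s=2^{\lceil\sqrt v\rceil}$. For large $v$, condition (4) holds, $\log_2n\ge\sqrt v$, and
$$s\ge\frac n{5\ell^{160}}\ge\frac n{(\log n)^{320\beta+1}}.$$
With $c=320\beta+1$, we therefore decide 3-SAT in time $n^{O(1)}=2^{O(\sqrt v)}$. ∎

**Proof of Lemma 2.** By (5), we have $\frac32\ell^{-6}\le Q\le\ell^{-5}$. Since $Q<1$, the maximum defining $\varphi_\sigma(j)$ is attained at the last probe in the list that $j$ beats, or at $h=0$ if there is none. Consequently,
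$$\varphi_\sigma(j)=\sum_gY_{ji_g}-\sum_gq_{i_g}\mathbf 1\{Y_{ji_h}=1\text{ for some }h\ge g\},$$
and so
$$f(\sigma)=\sum_gq_{i_g}\prod_{h\ge g}(1-q_{i_h}).$$
This gives $Q(1-Q)\le\Phi\le Q$, which proves the last assertion.

Write $q(\sigma)$ and $x(\sigma)$ for the sums of the $q_i$ and the $x_i$ over a list. The product above lies between $1-u$ and $1-u+Q^2/2$, where $u=\sum_{h\ge g}q_{i_h}$. Summing over any schedule gives
$$\sum_\tau f(\sigma_\tau)=\Phi_0-\frac12\sum_\tau\Big(q(\sigma_\tau)-\frac QN\Big)^2+\xi,\qquad0\le\xi\le\frac{Q^3}2\le\frac{\ell^{-15}}2 .$$
By (5), the difference $q(\sigma_\tau)-Q/N$ is within $2\ell^{-16}$ of $\theta(x(\sigma_\tau)-B)$. A solution of the instance thus gives a schedule of value at least $\Phi_0-2N\ell^{-32}$.

If there is no solution, every schedule has a list with $|x(\sigma_\tau)-B|\ge1$. As $\theta\ge2\ell^{-7}$, its value is at most
$$\Phi_0-2(\ell^{-7}-\ell^{-16})^2+\ell^{-15}/2\le\Phi_0-\ell^{-14}.\qquad∎$$

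#### 4.1.3 Proof of Proposition 1

We begin by collecting the properties of the noise that we need. Call a set of items *$k$-simple* if its symmetric difference with some union of blocks, possibly empty, has at most $k$ elements.

**Lemma 3.** *With probability at least $0.99$, all of the following hold.*

*(i) For all integers $k\in[s,n]$ and all $k$-simple sets $I,J$, we have $|W(I\times J)|\le2\sqrt{k\ell\,|I||J|}$.*

*(ii) The submatrix of $W$ on $\mathcal A^c\times\mathcal A$ has operator norm at most $4\sqrt{\rho n\ell}$.*

*(iii) For all bins $T_\tau$, lists $\sigma$ and probes $i$,*
$$\Big|\sum_{j\in T_\tau}\varphi_\sigma(j)-mf(\sigma)\Big|\le\ell^2\sqrt m,\qquad|W(T_\tau\times\{i\})|\le\ell^2\sqrt m .$$

We work on this event from now on, and the rest of the argument is deterministic. We will add up at most $N+rN$ of the errors in (iii), and by (4),
$$(N+rN)\ell^2\sqrt m\le s. \tag{8}$$

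The next lemma turns a schedule into a fit.

**Lemma 4.** *We have $G_{\max}\ge4am\Phi-Cm\ell^{-34}$.*

The following two lemmas show that no fit does appreciably better.

**Lemma 5.** *If $M\in\mathbb C_{\rm SST}$ and $G(M)\ge0$, then*
$$|\langle W,\Delta\rangle-2L(M)|\le C\ell^4\sqrt s\,\|\Delta\|_F+\ell^2 .$$

**Lemma 6.** *If $M\in\mathbb C_{\rm SST}$ and $G(M)\ge0$, then*
$$L(M)\le am\Phi+C\ell s+C\ell^2\sqrt s\,\|\Delta\|_F .$$

Suppose that $M\in\mathbb C_{\rm SST}$ has $G(M)\ge G_{\max}-s$. Since $am\Phi\ge m\ell^{-24}$ and $s=m\ell^{-80}$, Lemma 4 gives $G(M)\ge0$. Lemmas 5 and 6 then imply
$$\|\Delta\|_F^2\le2\langle W,\Delta\rangle\le4am\Phi+C\ell s+C\ell^4\sqrt s\,\|\Delta\|_F .$$
It follows that $\|\Delta\|_F\le C\sqrt m$, so every error term in those two lemmas is at most $Cm\ell^{-36}$. We obtain
$$4am\Phi-Cm\ell^{-34}\le G(M)\le4L(M)+Cm\ell^{-36}\le4am\Phi+Cm\ell^{-36}.$$
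Dividing by $4am=4m\ell^{-18}$ proves the proposition. ∎

It remains to prove Lemmas 3–6.

**Proof of Lemma 3.** For (i), the number of $k$-simple sets is at most $2^b(n+1)^k\le e^{3k\ell}$, because $b\le s\le k$. After cancelling terms by skew-symmetry, $W(I\times J)$ is a sum of at most $|I||J|$ independent centered variables, each with range of length one. By Hoeffding's inequality, a given pair $(I,J)$ violates the bound with probability at most $2e^{-8k\ell}$. The total failure probability is at most $\sum_{k\ge s}2e^{-2k\ell}$.

For (ii), apply (3) with $v=2\rho$. Since $\rho n\ge\ell$, the failure probability is at most $2ne^{-2\ell}\le2e^{-\ell}$.

For (iii), each sum has $m$ independent terms, each with range of length at most $\ell$. Each bound therefore fails with probability at most $2e^{-2\ell^2}$, and there are at most $N((r+1)^r+r)$ bounds.

For large $\ell$, these three failure probabilities total less than $0.01$. ∎

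**Proof of Lemma 4.** Take an optimal schedule. For $j\in T_\tau$, let $h(j)$ attain the maximum defining $\varphi_{\sigma_\tau}(j)$. Order all items by weight, breaking ties in each bin so that items with larger $h(j)$ are ranked higher. If probe $i$ is the $g$-th element of $\sigma_\tau$, put
$$U_i=\{j\in T_\tau:h(j)\ge g\}\cup T_{\tau+1}\cup\dots\cup T_N .$$
This is an upper segment of $T$. Obtain $M^\circ$ from $M^*$ by raising the entry $(j,i)$ from $q_i$ to $q_i+a$ for each $j\in U_i$, and lowering the transposed entry by $a$.

To check that $M^\circ$ is SST, it suffices by skew-symmetry to examine the columns of probes and the rows of bin items. As we move up the order, column $i$ equals $q_i$ on the lower wall and on $T\setminus U_i$, and then $q_i+a$ on $U_i$ and on the upper wall. It is unchanged thereafter, so it is nondecreasing. A row $j\in T$ equals $1/2$ on the crowd, then takes values in $[q_i,q_i+a]$ for $i=r,\dots,1$, and is unchanged and at most $\rho$ on the anchors. It is nonincreasing by (5).

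The part of $\sum_iW(U_i\times\{i\})$ contributed by each probe's own bin is $\sum_\tau\sum_{j\in T_\tau}\varphi_{\sigma_\tau}(j)$. The remainder is a sum of at most $rN$ terms $W(T_\tau\times\{i\})$. Lemma 3(iii) and (8) give $L(M^\circ)\ge a(m\Phi-s)$. Hence
$$G(M^\circ)=4L(M^\circ)-\|M^\circ-M^*\|_F^2\ge4am\Phi-4as-2rNma^2\ge4am\Phi-Cm\ell^{-34}.\qquad∎$$

For Lemmas 5 and 6, fix $M\in\mathbb C_{\rm SST}$ with $G(M)\ge0$, and an order $\succ$ associated with $M$. On any product set on which $M^*$ is constant, $\Delta$ is monotone in both indices with respect to $\succ$. Lemma 1 applies there, with intervals taken in the induced orders. We first show that the anchors nearly determine these orders.

**Lemma 7.** *There is a set $Z$ of at most $s$ items with the following property. If $x,y\notin Z$ are both in $\mathcal C$ or both in $\mathcal A$, and $w_x>w_y$, then $x\succ y$.*

**Proof of Lemma 7.** Every subset of a block is $m$-simple. Apply Lemmas 1 and 3(i) on each of the $b^2$ products of blocks, and then Cauchy–Schwarz. This gives
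$$\|\Delta\|_F^2\le2\langle W,\Delta\rangle\le C\ell^{5/2}\sqrt m\,b\,\|\Delta\|_F,$$
so that $\|\Delta\|_F^2\le C\ell^5H^5s$.

Call a pair $x,y$ *inverted* if both items are in $\mathcal C$ or both are in $\mathcal A$, and $w_x>w_y$ but $y\succ x$. For such a pair,
$$\Delta_{yz}-\Delta_{xz}\ge M^*_{xz}-M^*_{yz}\qquad\text{for every }z.$$
By (7), the right side equals $\rho^3$ for at least $s$ items $z$: take $z\in\mathcal A_k$ if $x\in\mathcal C_k$, and $z\in\mathcal C_k$ if $y\in\mathcal A_k$. Rows $x$ and $y$ together therefore contribute at least $s\rho^6/2$ to $\|\Delta\|_F^2$.

Let $Z$ be the union of a maximal family of disjoint inverted pairs. No inverted pair avoids $Z$, and
$$|Z|\le\frac{4\|\Delta\|_F^2}{s\rho^6}\le C\ell^5H^{41}\le s.\qquad∎$$

Put $T'=T\setminus Z$ and $V=\mathcal C\setminus T'$. Each wall has at least $(K-1)s$ items outside $Z$. Those of the upper wall are ranked above all of $T'$, and those of the lower wall are ranked below all of $T'$.

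**Proof of Lemma 5.** We claim that every $\succ$-interval $I$ of $\mathcal A$, of $V$, or of either wall is $3s$-simple. Let $\bar I$ be the union of the blocks that meet $I\setminus Z$. All these blocks have size $s$. By Lemma 7, the sets $I$ and $\bar I$ can differ only in $Z$ and in the first and last blocks of $\bar I$. This proves the claim.

Since $W_{xy}\Delta_{xy}=W_{yx}\Delta_{yx}$, the comparisons between bins and probes contribute exactly $2L(M)$ to $\langle W,\Delta\rangle$. Comparisons between two probes contribute at most $r^2\le\ell^2$ in absolute value. Up to transposition, the other entries fall into the following three cases. In each, we bound the absolute value of the contribution.

*Case 1: $\mathcal A^c\times\mathcal A$.* Apply Lemmas 1 and 3(ii) on each product of blocks, and then Cauchy–Schwarz. Since $\rho nb^2\le125s$ by (6), the contribution is at most
$$C\ell^2\sqrt{\rho n\ell}\;b\,\|\Delta\|_F\le C\ell^{5/2}\sqrt s\,\|\Delta\|_F .$$

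*Case 2: $\mathcal A\times\mathcal A$, $V\times V$, and the $2r$ products of a wall with a probe.* The matrix $M^*$ is constant on each of these disjoint sets. By the claim and Lemma 3(i), Lemma 1 applies with $\lambda=2\sqrt{3s\ell}$. The total contribution is at most
$$C\ell^{5/2}\sqrt s\,\sqrt{2r+2}\,\|\Delta\|_F\le C\ell^3\sqrt s\,\|\Delta\|_F .$$

*Case 3: $T'\times V$ and $T'\times T'$.* Here all intervals are $Nm$-simple, so Lemma 1 applies with $\lambda=2\sqrt{Nm\ell}\le2\ell\sqrt{Hs}$. To offset this larger value, we show that the walls force $\Delta$ to be small on these sets.

Fix $j\in T'$ and $y\in\mathcal C$. If $\Delta_{jy}\ge0$, then $\Delta_{xy}\ge\Delta_{jy}$ for every $x\notin Z$ in the upper wall. If $\Delta_{jy}<0$, then $\Delta_{xy}\le\Delta_{jy}$ for every $x\notin Z$ in the lower wall. Either way, $(K-1)s\,\Delta_{jy}^2\le\sum_x\Delta_{xy}^2$. Summing over $j$ and $y$ yields
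$$\sum_{j\in T'}\sum_{y\in\mathcal C}\Delta_{jy}^2\le\frac{Nm}{(K-1)s}\|\Delta\|_F^2\le\frac{2\ell}H\|\Delta\|_F^2 .$$
The contribution is thus at most $C\ell^{7/2}\sqrt s\,\|\Delta\|_F$.

Adding the three cases proves the lemma. ∎

**Proof of Lemma 6.** Let $\zeta=\|\Delta\|_F/\sqrt{(K-1)s}$, and fix $j\in T'$ and a probe $i$. By (7), every $x\notin Z$ in the upper wall has $\Delta_{xi}\ge\Delta_{ji}-a$, and every $x\notin Z$ in the lower wall has $\Delta_{xi}\le\Delta_{ji}$. Therefore
$$-\zeta\le\Delta_{ji}\le a+\zeta .$$
Clipping these entries to $[0,a]$ changes $L(M)$ by at most $rNm\zeta\le C\ell^2\sqrt s\,\|\Delta\|_F$. Discarding the rows in $T\cap Z$ changes it by at most $rs$. With $U_i(t)=\{j\in T':\Delta_{ji}>t\}$, we obtain
$$L(M)\le\int_0^a\sum_{i=1}^rW\big(U_i(t)\times\{i\}\big)\,dt+rs+C\ell^2\sqrt s\,\|\Delta\|_F. \tag{9}$$

Fix $t$. The sets $U_i=U_i(t)$ are upper segments of $T'$, so they are nested. Let $\tau(i)$ be the smallest $\tau$ such that $U_i$ meets $T_\tau$, with $\tau(i)=N$ if $U_i$ is empty. By Lemma 7, $U_i$ contains $T_\tau\setminus Z$ for every $\tau>\tau(i)$.

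Let $\sigma_\tau$ list the probes with $\tau(i)=\tau$ in decreasing order of $|U_i|$. These lists form a schedule. For $j\in T_\tau\setminus Z$, the probes $i\in\sigma_\tau$ with $j\in U_i$ form an initial segment of $\sigma_\tau$, so the sum of $W_{ji}$ over them is at most $\varphi_{\sigma_\tau}(j)$. Using $\varphi_\sigma\ge0$, Lemma 3(iii) and (8), we find that
$$\sum_iW(U_i\times\{i\})\le\sum_\tau\sum_{j\in T_\tau}\varphi_{\sigma_\tau}(j)+\sum_i\sum_{\tau>\tau(i)}W(T_\tau\times\{i\})+r|Z|\le m\Phi+s+rs .$$
Substituting into (9) proves the lemma, and completes the proof of Theorem 1. ∎

### 4.2 Proof of Theorem 2

We first treat real-valued inputs and then pass to tournaments.

#### 4.2.1 Real-valued inputs

Let $\Gamma\subseteq U\times V$ be an instance of maximum chain subgraph, with $U,V$ nonempty and disjoint, and let $e^*$ be its optimum. Take the items $U\cup V\cup\{z\}$, let $k\ge3$ be their number, and put $\eta=k^{-5}$.

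Let $X^0$ be the comparison matrix in which each $u\in U$ beats $z$ with probability one and all other comparisons are fair. It is SST, with $U$ above $V$ above $z$. Define a comparison matrix $X$ by changing only the comparisons between $U$ and $V$, so that
$$X_{uv}=\tfrac12+A_{uv},\qquad A_{uv}=\begin{cases}\eta&(u,v)\in\Gamma,\\-k^2\eta&(u,v)\notin\Gamma.\end{cases}$$
Then $D_0:=\|X-X^0\|_F^2\le k^{-4}/2<1/8$. We claim that
$$\min_{M\in\mathbb C_{\rm SST}}\|X-M\|_F^2=D_0-2\eta^2e^*. \tag{10}$$

Let $S\subseteq\Gamma$ be a largest chain. Raise $X^0$ by $\eta$ on $S$, and lower the transposed entries by $\eta$. The result is SST: from the top, list $U$ by decreasing degree in $S$, then $V$ by increasing degree in $S$, then $z$. Its squared distance from $X$ is the right side of (10).

Conversely, let $M$ be a minimizer. If its order placed some $v\in V$ above some $u\in U$, then $M_{vz}\ge M_{uz}$, and these two entries alone would cost at least $1/8$. Hence $D_{uv}:=M_{uv}-1/2\ge0$ on $U\times V$. The sets $S_t=\{(u,v):D_{uv}>t\}$ are chains, and
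$$D_0-\|X-M\|_F^2\le2\sum_{u,v}(2A_{uv}D_{uv}-D_{uv}^2)=4\int_0^\infty\sum_{(u,v)\in S_t}(A_{uv}-t)\,dt .$$
If $S_t\not\subseteq\Gamma$, the integrand is at most $\eta|\Gamma|-k^2\eta\le0$. Otherwise it is at most $(\eta-t)_+e^*$. Integration proves (10).

#### 4.2.2 Passing to tournaments

Let $p\equiv3\pmod 4$ be prime. Replace each item $i$ by $p$ copies $(i,x)$, $x\in\mathbb Z_p$, so that $n=kp$. Let $\bar X_{(i,x),(j,y)}=X_{ij}$. Then
$$\min_{M\in\mathbb C_{\rm SST}}\|\bar X-M\|_F^2=p^2(D_0-2\eta^2e^*). \tag{11}$$
The upper bound follows by copying a minimizer in (10). For the lower bound, restrict $M$ to one independently and uniformly chosen copy of each item. The restriction is SST, and its expected squared distance from $X$ is at most $p^{-2}\|\bar X-M\|_F^2$.

Define a tournament $Y$ as follows. Among the copies of one item, $(i,x)$ beats $(i,y)$ when $x-y$ is a nonzero square modulo $p$. For $i<j$, the item $(i,x)$ beats $(j,y)$ when $(xy\bmod p)<\lfloor pX_{ij}\rfloor$.

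Let $E=Y-\bar X$. Its diagonal blocks have operator norm $\sqrt p/2$, by the modulus of the quadratic Gauss sum. For an off-diagonal block, expand the indicator of the defining interval of $\mathbb Z_p$ in Fourier series. The constant coefficient is within $1/p$ of $X_{ij}$, and the moduli of the others sum to at most $C\log p$. For each nontrivial additive character $\psi$, the matrix $(\psi(xy))_{x,y}$ has operator norm $\sqrt p$. It follows that $\|E\|_{\rm op}\le Ck\sqrt p\log p$.

Lemma 1 now gives $|\langle E,M\rangle|\le Ckn^{3/2}\log^3n$ for every $M\in\mathbb C_{\rm SST}$. Since
$$\|Y-M\|_F^2=\|Y\|_F^2-\|\bar X\|_F^2+\|\bar X-M\|_F^2-2\langle E,M\rangle,$$
equation (11) yields
$$\mathrm{OPT}(Y)=\|Y\|_F^2-\|\bar X\|_F^2+p^2D_0-2n^2k^{-12}e^*+O(kn^{3/2}\log^3n).$$

If $\widetilde M$ is an $n^{2-\epsilon}$-approximate solution, then $\|Y-\widetilde M\|_F^2$ is within $4n^{2-\epsilon/2}$ of $\mathrm{OPT}(Y)$. Choose $p\in[k^\gamma,2k^\gamma]$, where $\gamma$ is a large constant depending on $\epsilon$. Such a prime exists by the prime number theorem for progressions, and can be found by exhaustive search. The two errors then total less than $n^2k^{-12}$, so rounding recovers $e^*$ in polynomial time. ∎

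### 4.3 Proof of Theorem 3

For part (a), let $\bar M$ be an SST matrix closest to $M^*$. The optimality of $\widehat M$ and Lemma 1 give
$$\|\widehat M-M^*\|_F^2-\|\bar M-M^*\|_F^2\le2\langle W,\widehat M-\bar M\rangle\le Cn(\log n)^2\|W\|_{\rm op}.$$
Applying (3) to the two triangular parts of $W$ gives $\mathbb E\|W\|_{\rm op}\le C\sqrt{n\log n}$, and the claim follows.

For part (b), run the estimator on a tournament drawn from $M^*=\bar X$, which can be sampled in polynomial time with negligible error in total variation. The output is SST, so $\|\widetilde M-\bar X\|_F^2$ is never below the minimum in (11). By Markov's inequality, it exceeds that minimum by $O(n^{2-\epsilon})$ with probability at least $3/4$. For $p$ a large enough polynomial in $k$, this excess is less than $n^2k^{-12}$, and rounding recovers $e^*$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 5 Discussion

Least squares over the SST class is hard to compute even when the model is correct and the true matrix is known. In particular, unless $\mathrm{NP}=\mathrm{RP}$, the exact algorithm of Braverman and Mossel has no analogue for this estimator over the full class. The hardness comes from the way the estimator fits the noise, and it extends, up to logarithms, to the scale of the estimation error. A lower bound beyond that scale cannot hold for algorithms that know $M^*$, so the question of efficient minimax estimation needs a different argument.

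Our construction uses many tied items and a link function with flat pieces. We do not know whether least squares over $\mathbb C_{\rm SST}$ is tractable when the data come from the Bradley–Terry–Luce model or from the high signal-to-noise subclass. The anchors also rely on squared loss, under which fitting rare upsets gains little. Whether maximum likelihood over the SST class is NP-hard on data from the model remains open.

## Appendix A. Proof of Lemma 1

We use a standard decomposition into level sets and dyadic rectangles. Consider first a set $S=\{(x,y):y\le\nu_x\}$ with integer row lengths $\nu_1\ge\nu_2\ge\cdots$. For $h\ge0$ and $k\ge1$, the set $I_{h,k}=\{x:\lfloor\nu_x/2^h\rfloor=k\}$ is an interval. Splitting each row according to the binary expansion of its length partitions $S$ into the rectangles
$$I_{h,k}\times\big((k-1)2^h,\,k2^h\big],\qquad0\le h\le\log_2n,\quad k\text{ odd}.$$
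For fixed $h$, we have $\sum_kk2^h|I_{h,k}|\le|S|$. Cauchy–Schwarz therefore gives
$$\sum_k\sqrt{2^h|I_{h,k}|}\le\Big(|S|\sum_{k\le n}\frac1k\Big)^{1/2}.$$
Summing over $h$ yields $|E(S)|\le C\lambda(\log n)^{3/2}\sqrt{|S|}$.

Each level set $S_t=\{(x,y):A_{xy}>t\}$ has this form. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the entries of the positive part $A_+$. Since $\sqrt k-\sqrt{k-1}\le1/\sqrt k$,
$$\int_0^\infty\sqrt{|S_t|}\,dt=\sum_k\alpha_k\big(\sqrt k-\sqrt{k-1}\big)\le C\sqrt{\log n}\,\|A_+\|_F .$$
As $\langle E,A_+\rangle=\int_0^\infty E(S_t)\,dt$, the claimed bound holds for $A_+$. Reversing the row and column orders gives the same bound for the negative part of $A$, and adding the two completes the proof. ∎
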